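# Relative Efficiency of Trade-off Functions under Functional Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional local differential privacy (FLDP) allows a whole trade-off curve to be chosen as the privacy guarantee. Many curves give the same minimax rates, and the Gaussian curve has been recommended after comparisons between particular mechanisms. We ask which curve is statistically best when each is used with its own optimal mechanisms, and we answer in the high-privacy limit. There a family of curves has a scale $\tau$ and a shape $\xi$, the limiting law of its standardized privacy loss. For every shape, the minimax risk for the mean of a distribution on the unit ball of $\mathbb R^D$ is asymptotic to $4D/\{n\tau^2(1-d^2)\}$. Here $d$ is the quadratic Wasserstein distance from $\xi$ to the one-dimensional marginals of spherically symmetric laws on $\mathbb R^D$. We then prove a comparison theorem for all totally bounded decision problems and all sequentially interactive mechanisms. At equal scale, Gaussian LDP is best and pure LDP is worst on every such problem. A curve ties with the Gaussian curve on all models of affine dimension $D$ exactly when $d=0$. Thus pure LDP does so only for $D=1$ and logistic LDP only for $D\le3$, and the shapes that always tie are the Gaussian scale mixtures.

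## 1 Introduction

Under local differential privacy (LDP), each person randomizes their own record before a collector sees it. Before designing the randomizer, the collector must decide which guarantee to offer. Pure $\epsilon$-LDP bounds likelihood ratios. The functional privacy of Dong et al. (2022) instead prescribes a curve $f$: any test between two inputs with type I error $\alpha$ must have type II error at least $f(\alpha)$.

Lee, Ahn and Park (2023) studied minimax estimation under the local version, $f$-FLDP. For univariate means and Sobolev densities, they showed that a large class of curves obeys lower bounds with the pure LDP rates, and that Gaussian LDP (GLDP) attains these rates. They proposed GLDP as a standard, partly because their Gaussian procedures outperformed certain pure LDP procedures. Equal rates cannot distinguish two definitions, however, and a comparison of two procedures may reflect only their design. This suggests treating the curve itself as the design variable.

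> Among trade-off functions of equal strength, which permits the most accurate inference, and how much do the others lose?

Different curves may cross, so their strengths must be calibrated. We use the variance $\tau^2$ of the privacy loss, which is the quantity that accumulates under composition. We will see that, as $\tau\to0$, this calibration makes all curves equally useful for estimating a Bernoulli probability. Any remaining difference is due to the shape of the curve. Rescaling the calibration would multiply our efficiencies by a constant that does not depend on the problem.

### 1.1 Related Works

Most exact results optimize the mechanism under one fixed definition. For pure LDP, Kairouz et al. (2016) identified extremal mechanisms, and Steinberger (2024) and Amorino and Gloter (2025) studied the maximal Fisher information. Duchi et al. (2018) gave a hemisphere mechanism for means in a ball, and Asi et al. (2022) found the optimal unbiased mechanism for that problem. Shvets (2026) obtained sharp results for categorical estimation under Rényi constraints. Dong et al. (2021) and Wei et al. (2026) studied the optimality of additive Gaussian noise in high dimension.

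Comparisons across definitions usually lose constants. Nikolov and Tang (2023) characterized the error of unbiased mean estimation under several definitions up to constant or logarithmic factors. Chen et al. (2026) found the optimal conversion from zero-concentrated privacy (zCDP) to Gaussian privacy, which compares minimax risks after a constant change of budget. Two further works are close in spirit to ours. Awan and Dong (2022) proved that Gaussian privacy admits multivariate canonical noise while pure privacy does not. Yoshida (2026) computed exact high-privacy ratios between quantum and classical pure LDP for a class of information utilities. We know of no earlier ranking of trade-off functions by their optimal risks.

Several of our tools are borrowed. The use of the van Trees inequality under LDP follows Barnes et al. (2020). Our treatment of interaction adapts the smoothing of Bellman recursions in Krylov (2020). We also use classical theorems of Jung (1901), Schoenberg (1938) and Strassen (1965).

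### 1.2 Our Contributions

First, we find the exact high-privacy minimax constant for mean estimation in a ball, for every shape and dimension, and give procedures that approach it (Theorem 1). The lower bound allows biased estimators and sequential interaction. Both multivariate estimation and the dependence on the privacy level were left open by Lee et al. (2023).

Second, we give a necessary and sufficient condition for one family of curves, with $c$ times as many users, to do as well as another on every decision problem (Theorem 2). It implies that GLDP is universally optimal, and it identifies all shapes that share this property in each dimension (Theorem 3). It also shows that local zCDP and GLDP have the same limiting risks, with no conversion loss (Corollary 1). Section 4 evaluates the constants for pure and logistic LDP.

## 2 Backgrounds

We write $|\cdot|$ for the Euclidean norm and $W_2$ for the quadratic Wasserstein distance. The convex order $Y\le_{cx}Y'$ means that $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for every convex $\varphi$. For centered variables, it suffices to check $\varphi(y)=(y-t)_+$ for all real $t$.

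### 2.1 Functional Local Differential Privacy

For a symmetric trade-off function $f$, let $\delta_f(y)=\sup_{\alpha\in[0,1]}\{1-y\alpha-f(\alpha)\}$. By Dong et al. (2022), a channel $Q=(Q_x)_{x\in\mathcal X}$ is $f$-FLDP if and only if

$$\int(dQ_x-y\,dQ_{x'})_+\le\delta_f(y)\qquad\text{for all }x,x'\in\mathcal X,\ y\ge1.\tag{1}$$

In a sequential mechanism, each of $n$ users with i.i.d. data applies one such channel. The channel may depend on public randomness and on earlier reports.

**Definition 2.1** (Shape). Let $\xi$ be a symmetric random variable with $\mathbb E\xi^2=1$. A family $f=(f_\tau)_{\tau>0}$ of symmetric trade-off functions has *shape* $\xi$ if, as $\tau\to0$,

$$H_\tau(t):=\tau^{-1}\delta_{f_\tau}(1+\tau t)\ \longrightarrow\ H(t):=\mathbb E(\xi-t)_+\qquad\text{in }L^1[0,\infty).$$

In particular, $4\int_1^\infty\delta_{f_\tau}\sim\tau^2$. The scale is therefore determined by the part $y\ge1$ of the contraction factor $c_{f,1}=4\int_0^\infty\delta_f$ of Lee et al. (2023).

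If $f_\tau$ comes from a pair of distributions with likelihood ratio $\Lambda_\tau$, then $\delta_{f_\tau}(y)=\mathbb E(\Lambda_\tau-y)_+$ under the null. It is then enough that $(\Lambda_\tau-1)/\tau\to\xi$ in $W_2$. This gives three examples.

- GLDP with $\mu=\tau$, denoted $G=(G_\tau)$, has the standard normal shape $N$.
- Pure LDP with $\epsilon=\tau$ has the shape of a random sign $\sigma$.
- Logistic LDP compares a standard logistic law with its shift by $\sqrt3\,\tau$. Its shape is uniform on $[-\sqrt3,\sqrt3]$.

Every $\xi$ occurs. Take the densities $1\mp Y$ with respect to the law of $\xi$, where $Y$ is $\tau\xi/2$ clipped to $[-1/2,1/2]$.

### 2.2 Private Minimax Risk and Relative Efficiency

A *task* $\mathcal T$ consists of a model $\mathcal P$, an action space, and a bounded loss $L(P,a)$ that is measurable in $a$. We require $\mathcal P$ to be totally bounded in the metric

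$$\|P-P'\|_{TV}+\sup_a|L(P,a)-L(P',a)|.$$

Examples include testing finitely many hypotheses, estimating a categorical distribution, and estimating a density in a Sobolev ellipsoid under squared $L^2$ loss, with actions in the ellipsoid. The *dimension* of a task is that of $\operatorname{span}\{P-P':P,P'\in\mathcal P\}$. It may be infinite, even for a parametric model.

Let $\mathcal R_n(\mathcal T,f_\tau)$ be the minimax risk over sequential $f_\tau$-FLDP mechanisms and randomized decision rules.

**Definition 2.2** (Relative efficiency). The family $f$ *matches* $g$ on $\mathcal T$ with factor $c>0$ if, for every $s>0$,

$$\limsup_{\tau\to0}\Big[\mathcal R_{\lceil cs/\tau^2\rceil}(\mathcal T,f_\tau)-\mathcal R_{\lfloor s/\tau^2\rfloor}(\mathcal T,g_\tau)\Big]\le0.$$

For $1\le D\le\infty$, let $\operatorname{eff}_D(f,g)$ be the supremum of $1/c$ over the factors $c$ that work for every task of dimension at most $D$.

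## 3 Efficiency Analysis Under FLDP

We first describe the first-order perturbations of a fixed output law that a shape permits. Proofs are collected in the supplementary material.

A centered, square-integrable process $(U_x)_{x\in\mathcal X}$ is *$\xi$-admissible* if $U_x-U_{x'}\le_{cx}\xi$ for all $x,x'$. Let $\mathcal M_D$ be the set of positive semidefinite matrices $A$, of any finite size, with $A\mathbf 1=0$ and rank at most $D$. Define

$$h_\xi(A)=\sup\{\mathbb E[U^\top AU]:U\text{ is }\xi\text{-admissible}\}.$$

Throughout, $f$ has shape $\xi$.

**Lemma 1.** *Let $U$ be a jointly measurable, uniformly bounded, $\xi$-admissible process on $(\Omega,\mathbb P)$, and let $0<\lambda<1$. For all small $\tau$, the channel $dQ_x=(1+\lambda\tau U_x)\,d\mathbb P$ is $f_\tau$-FLDP.*

For a channel on $k$ inputs, put $\bar Q=k^{-1}\sum_xQ_x$, and define its *score* $u\in\mathbb R^k$ by $dQ_x=(1+\tau u_x)\,d\bar Q$. Expectations of scores are taken under $\bar Q$. Thus $\mathbb Eu=0$ and $\sum_xu_x=0$.

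**Lemma 2.** *Fix $k$, and take suprema over $f_\tau$-FLDP channels on $k$ inputs. As $\tau\to0$:*

*(a) $\sup_Q\mathbb E|u|^2=O(1)$ and $\sup_Q\mathbb E[|u|^2\min(1,\tau|u|)]\to0$.*

*(b) $\sup_Q\mathbb E[u^\top Au]\to h_\xi(A)$, uniformly over bounded sets of $k\times k$ matrices in $\mathcal M_\infty$.*

### 3.1 Exact Minimax Risk for Mean Estimation

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^D$. Let $\mathcal S_D$ be the set of laws of $R\Theta_1$, where $R\ge0$ is square integrable and independent of $\Theta$. These are the marginals of spherically symmetric vectors with finite variance. The sets $\mathcal S_D$ decrease with $D$. By Schoenberg (1938), their intersection $\mathcal S_\infty$ consists of the centered Gaussian scale mixtures with finite variance.

Let $\rho_D(\xi)$ be the supremum of $\mathbb E[\xi S]$ over all couplings in which $S$ has a law in $\mathcal S_D$ and $\mathbb ES^2=1$. Since $\mathcal S_D$ is closed under rescaling,

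$$\rho_D(\xi)^2=1-W_2(\xi,\mathcal S_D)^2.$$

Taking $S=\xi|N|$, with $N$ independent of $\xi$, shows that $\rho_D(\xi)^2\ge2/\pi$.

**Theorem 1** (Mean estimation). *Fix $D<\infty$. Let $\mathcal R^{\rm mean}_n(f_\tau)$ be the minimax squared error, over sequential $f_\tau$-FLDP mechanisms, for the mean of an arbitrary distribution on the unit ball of $\mathbb R^D$. If $\tau\to0$ and $n\tau^2\to\infty$, then*

$$n\tau^2\,\mathcal R^{\rm mean}_n(f_\tau)\ \longrightarrow\ \frac{4D}{1-W_2(\xi,\mathcal S_D)^2}.$$

The following non-interactive procedure comes arbitrarily close to this constant. Write $\xi_B$ for $\xi$ clipped to $[-B,B]$.

1. Choose a spherically symmetric $V\in\mathbb R^D$ with identity covariance, a coupling of $V_1$ with $\xi$, and a level $B$, so that $r=\mathbb E[\xi_BV_1]$ is close to $\rho_D(\xi)$. Put $\psi(s)=\mathbb E[\xi_B\mid V_1=s]$, and fix $\lambda<1$ close to $1$.
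2. A user holding $x$ reports $Z$ with density $1+\lambda\tau U_x(z)$ relative to the law of $V$, where
$$U_x(z)=\tfrac12|x|\,\psi(\langle z,x/|x|\rangle),\qquad U_0=0.\tag{2}$$
3. Estimate the mean by $\frac{2}{\lambda\tau rn}\sum_{i=1}^nZ_i$.

The role of $\mathcal S_D$ can be seen from antipodal inputs. Privacy constrains the whole increment $U_x-U_{-x}$, whereas only its linear part in $x$ is informative about the mean. For a uniformly random direction $x$, that linear part has a law in $\mathcal S_D$.

### 3.2 Comparison over All Decision Problems

**Theorem 2** (Comparison of families). *Let $f$ and $g$ have shapes $\xi$ and $\zeta$, and let $1\le D\le\infty$. Then $f$ matches $g$ with factor $c$ on every task of dimension at most $D$ if and only if $h_\zeta\le c\,h_\xi$ on $\mathcal M_D$. Consequently,*

$$\operatorname{eff}_D(f,g)=\inf_{A\in\mathcal M_D\setminus\{0\}}\frac{h_\xi(A)}{h_\zeta(A)}.$$

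The proof shows that the worst case is approached by estimating linear functionals on finite alphabets under squared loss. Other losses and adaptive designs cannot widen the gap.

**Theorem 3** (Optimal shapes). *Let $1\le D\le\infty$.*

*(a) On every task, GLDP matches $f$, and $f$ matches pure LDP, both with factor $1$.*

*(b) The efficiency relative to GLDP satisfies*
$$\tfrac12\big(1+\tfrac1D\big)\rho_D(\xi)^2\ \le\ \operatorname{eff}_D(f,G)\ \le\ \rho_D(\xi)^2.$$

*(c) $\operatorname{eff}_D(f,G)=1$ if and only if the law of $\xi$ belongs to $\mathcal S_D$.*

Every shape belongs to $\mathcal S_1$. Hence all families tie on Bernoulli estimation and on simple hypothesis testing, which justifies the calibration. At the other extreme, only Gaussian scale mixtures tie on every task. None of these is bounded, and the normal law is the only one with kurtosis at most three. This gives a decision-theoretic basis for the recommendation of Lee et al. (2023), and it applies to their density estimation problem.

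The method also covers a constraint stated through divergences. A channel is locally $(\tau^2/2)$-zCDP if its Rényi divergences satisfy $D_\alpha(Q_x\|Q_{x'})\le\alpha\tau^2/2$ for all $\alpha>1$ and all $x,x'$.

**Corollary 1.** *Fix a task and $s>0$, and let $n=\lfloor s/\tau^2\rfloor$. The difference between the minimax risks under $\tau$-GLDP and under local $(\tau^2/2)$-zCDP tends to zero as $\tau\to0$.*

The optimal conversion of individual mechanisms gives $\mu\sim\sqrt{\pi/2}\,\tau$ (Chen et al., 2026), which corresponds to a factor $\pi/2$ in sample size. Corollary 1 removes this factor in the local high-privacy setting by allowing the mechanism to be redesigned.

## 4 Comparison of Pure, Logistic and Gaussian LDP

**Corollary 2.** *Let $\Theta'$ be an independent copy of $\Theta$.*

*(a) For pure LDP, $\rho_D^2=D(\mathbb E|\Theta_1|)^2$.*

*(b) For logistic LDP, $\rho_D^2=1$ when $D\le3$, and $\rho_D^2=\frac{3D}4(\mathbb E|\Theta_1-\Theta_1'|)^2$ when $D\ge3$.*

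*(c) For $D=\infty$, pure LDP attains the lower bound in Theorem 3(b).*

The resulting efficiencies $\rho_D^2$ for mean estimation in the ball are as follows.

| Definition | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D\to\infty$ |
|---|---|---|---|---|---|
| Pure | $1$ | $8/\pi^2$ | $3/4$ | $64/(9\pi^2)\approx0.721$ | $2/\pi$ |
| Logistic | $1$ | $1$ | $1$ | $65536/(675\pi^4)\approx0.997$ | $3/\pi$ |
| Gaussian | $1$ | $1$ | $1$ | $1$ | $1$ |

The first row is the known performance of the hemisphere mechanism of Duchi et al. (2018), and serves as a check on Theorem 1. The threshold in the second row reflects Archimedes' theorem that a coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform.

The limits $2/\pi$ and $3/\pi$ are also the Pitman efficiencies of the sign and Wilcoxon tests under normality. In both settings they are squared correlations of a normal variable with its sign or its rank. Part (c) shows that mean estimation in a ball need not be the worst task for a given shape.

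## 5 Conclusion

At high privacy, the statistical value of a trade-off function is determined by its scale and shape. The Gaussian shape is optimal for every task. The distance from a shape to the spherical marginals gives its exact loss for mean estimation in a ball, and it determines the worst-case efficiency within a factor of two.

Our results hold as $\tau\to0$ with the task fixed. They give no convergence rate or uniformity in the dimension, and they do not rank definitions at low privacy. Curves with non-integrable $\delta_f$, including $(\epsilon,\delta)$-LDP with $\delta>0$, fall outside Definition 2.1. Finally, Theorem 2 is exact but variational, and we do not have a closed form for $\operatorname{eff}_D(f,G)$ for a general shape.

## Supplementary Material

### A.1 Proof of Lemma 1

The functions $H_\tau$ and $H$ are 1-Lipschitz, so their $L^1$ convergence implies uniform convergence. For small $\tau$ we have $1+\lambda\tau U_x\ge\sqrt\lambda$ for every $x$. With $\Delta=U_x-U_{x'}$ and $t\ge0$,

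$$\frac1\tau\int(dQ_x-(1+\tau t)\,dQ_{x'})_+=\mathbb E\big(\lambda\Delta-t(1+\lambda\tau U_{x'})\big)_+\le\lambda\,\mathbb E(\Delta-t/\sqrt\lambda)_+.$$

Let $b=\sup_{x,x'}\operatorname{ess\,sup}(U_x-U_{x'})<\infty$. The right side vanishes when $t\ge\sqrt\lambda\,b$, so we may assume $b>0$ and $t<\sqrt\lambda\,b$. It is then at most $\lambda H(t)$.

Some increment exceeds $\sqrt\lambda\,b$ with positive probability, so admissibility gives $H(t)\ge H(\sqrt\lambda\,b)>0$. By uniform convergence, $\lambda H\le H_\tau$ throughout this range for small $\tau$. This proves (1). ∎

### A.2 Proof of Lemma 2

Averaging (1) over $x'$ and using convexity gives $\mathbb E(u_x-t)_+\le H_\tau(t)$. Hence $\mathbb E(u_x-a)_+^2\le2\int_a^\infty H_\tau$ for $a\ge0$. Since $|u|\le2\sum_x(u_x)_+$, the second moments are bounded and

$$\lim_{a\to\infty}\limsup_{\tau\to0}\sup_Q\mathbb E\big[|u|^2\mathbf 1\{|u|>a\}\big]=0.\tag{3}$$

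This proves (a).

Consider any sequence of channels with $\tau\to0$. By (3), along a subsequence the scores converge in law, with their first two moments, to a centered vector $U$. Condition (1) reads

$$\mathbb E\big(u_x-u_{x'}-t(1+\tau u_{x'})\big)_+\le H_\tau(t).$$

In the limit, $\mathbb E(U_x-U_{x'}-t)_+\le\mathbb E(\xi-t)_+$ for $t\ge0$. Exchanging $x$ and $x'$, and using the zero means and the symmetry of $\xi$, extends this to $t<0$. Thus $U$ is admissible, and the upper limit in (b) is at most $h_\xi(A)$.

Conversely, let $U$ be admissible. Subtracting $k^{-1}\sum_xU_x$ changes neither the increments nor $U^\top AU$. Conditional expectations on finite $\sigma$-fields preserve admissibility and approximate $U$ in $L^2$. So $h_\xi(A)$ is a supremum over bounded admissible $U$ with $\sum_xU_x=0$. For such $U$, the channel of Lemma 1 has score $\lambda U$. Letting $\lambda\uparrow1$ gives the lower limit.

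By (a), the functions of $A$ in (b) share a Lipschitz constant. The convergence is therefore uniform on bounded sets, and $h_\xi$ is Lipschitz for fixed $k$. ∎

### A.3 A Lower Bound for Linear Models

Let $\gamma_1,\dots,\gamma_k\in\mathbb R^D$ sum to zero and have Gram matrix $A$. Consider

$$P_\theta(x)=1/k+\langle\theta,\gamma_x\rangle,\tag{4}$$

where $\theta$ ranges over a fixed cube centered at zero on which $P_\theta(x)\ge1/(2k)$ for all $x$.

**Lemma 3.** *Let $b\in\mathbb R^D$ and $J\in\mathbb R^{D\times D}$. Every estimator $\hat a$ based on a sequential $f_\tau$-FLDP mechanism satisfies*

$$\sup_\theta\mathbb E_\theta|\hat a-b-J\theta|^2\ge\frac{(\operatorname{tr}J)^2}{n\tau^2(h_\xi(A)+o(1))+C}.$$

*Here $C$ depends only on the cube, and $o(1)\to0$ as $\tau\to0$, uniformly in $n$ and the mechanism.*

*Proof.* Take a product cosine-squared prior on the cube, and let $C$ be the trace of its Fisher information. The multivariate van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $(\operatorname{tr}J)^2/(\sup_\theta\operatorname{tr}I_n(\theta)+C)$, where $I_n$ is the Fisher information of the transcript.

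Given the past, a report has density $1+\tau\langle\theta,w\rangle\in[1/2,3/2]$ relative to $\bar Q$, where $w=\sum_xu_x\gamma_x$. The likelihood is thus a positive polynomial in $\theta$, and the required regularity holds. By Lemma 2, the conditional information of one report has trace

$$\tau^2\,\mathbb E\frac{|w|^2}{1+\tau\langle\theta,w\rangle}\le\tau^2\Big(\mathbb E[u^\top Au]+C'\,\mathbb E[|u|^2\min(1,\tau|u|)]\Big)\le\tau^2(h_\xi(A)+o(1)).$$

The chain rule for Fisher information completes the proof. ∎

### A.4 Proof of Theorem 1

*Upper bound.* Evaluate (2) at $z=V$. By Jensen's inequality and symmetry, $\psi(V_1)\le_{cx}\xi_B\le_{cx}\xi$. Shrinking a centered variable lowers it in the convex order, so both $2U_x$ and $-2U_{x'}$ are below $\xi$. By convexity, so is their average $U_x-U_{x'}$. Thus $U$ is bounded and admissible, and Lemma 1 shows that the procedure is private for small $\tau$.

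Spherical symmetry gives

$$\mathbb E[U_xV]=\tfrac r2\,x.\tag{5}$$

The estimator is therefore unbiased. Since $\mathbb E|Z|^2\le(1+\tau B)D$, its risk is at most $4D(1+\tau B)/(n\tau^2\lambda^2r^2)$. Let $\tau\to0$, and then let $\lambda\to1$ and $r\to\rho_D(\xi)$.

*Lower bound.* Partition the sphere into cells $C_1,\dots,C_k$ of positive measure and diameter at most $\eta<1$. Let $x(\Theta)$ be the index of the cell containing $\Theta$. Put

$$\gamma_x=\mathbb E[\Theta\,\mathbf 1\{\Theta\in C_x\}],\qquad v_x=\mathbb E[\Theta\mid\Theta\in C_x],\qquad J=\sum_xv_x\gamma_x^\top.$$

Place the masses (4) at the points $v_x$, which lie in the ball. The mean is then $b+J\theta$ for a fixed $b$, and $\operatorname{tr}J=\mathbb E|v_{x(\Theta)}|^2\ge1-\eta^2$. We claim that the Gram matrix $A$ of the $\gamma_x$ satisfies

$$h_\xi(A)\le\rho_D(\xi)^2/(4D).\tag{6}$$

Let $U$ be admissible and independent of $\Theta$. Set

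$$w=\sum_xU_x\gamma_x,\qquad O=U_{x(\Theta)}-U_{x(-\Theta)},\qquad S=\langle w,\Theta\rangle.$$

The symmetry of $\Theta$ gives $w=\frac12\mathbb E[O\Theta\mid U]$, and hence $\mathbb E|w|^2=\frac12\mathbb E[OS]$. The variable $S$ has the law of $|w|\Theta_1$, which lies in $\mathcal S_D$, and $\mathbb ES^2=\mathbb E|w|^2/D$. Conditioning on $\Theta$ shows that $O\le_{cx}\xi$.

By Strassen's theorem, this order yields a coupling with $\mathbb E[\xi\mid O]=O$. Take $\xi$ conditionally independent of $S$ given $O$. Then

$$\mathbb E|w|^2=\tfrac12\mathbb E[\xi S]\le\tfrac12\rho_D(\xi)\sqrt{\mathbb E|w|^2/D}.$$

Since $|w|^2=U^\top AU$, this proves (6). Lemma 3 now gives $\liminf n\tau^2\mathcal R_n^{\rm mean}\ge4D(1-\eta^2)^2/\rho_D(\xi)^2$. Let $\eta\to0$. ∎

### A.5 Proof of Theorem 2

**Necessity.** Suppose that $h_\zeta(A)>c\,h_\xi(A)$ for some $A\in\mathcal M_D$. We may take $D$ finite and write $A$ as the Gram matrix of vectors $\gamma_x\in\mathbb R^D$ with zero sum. Choose a bounded $\zeta$-admissible $U$ with $\sum_xU_x=0$, and $\lambda<1$, such that

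$$\lambda^2\operatorname{tr}J>c\,h_\xi(A),\qquad\text{where }w=\sum_xU_x\gamma_x,\quad J=\mathbb E[ww^\top].$$

In model (4), estimate $J\theta=\sum_xP_\theta(x)\mathbb E[U_xw]$ under squared loss. Restrict the actions to the image of the cube under $J$. Projection onto this convex set does not increase the loss, and we obtain a task of dimension at most $D$.

Under the $g_\tau$-FLDP channel of Lemma 1, $w/(\lambda\tau)$ is unbiased for $J\theta$. Averaging over $\lfloor s/\tau^2\rfloor$ users gives limiting risk at most $\operatorname{tr}J/(\lambda^2s)$. By Lemma 3, the limiting risk under $f_\tau$ with $\lceil cs/\tau^2\rceil$ users is at least $(\operatorname{tr}J)^2/(cs\,h_\xi(A)+C)$. This is strictly larger when $s$ is large, so $f$ does not match $g$.

**Sufficiency.** Assume $h_\zeta\le c\,h_\xi$ on $\mathcal M_D$, and normalize the loss to $[0,1]$. Fix $s$, put $n=\lfloor s/\tau^2\rfloor$, and let $n'$ be any integer with $cn\le n'\le\lceil cs/\tau^2\rceil$. We show that $\mathcal R_{n'}(\mathcal T,f_\tau)\le\mathcal R_n(\mathcal T,g_\tau)+o(1)$.

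*Step 1: reduction to a finite task.* If $q,q'$ are two output densities of an $f_\tau$-FLDP channel, then for small $\tau$,

$$\int(q-q')\log\frac q{q'}\le\int\frac{(q-q')_+^2}{q'}+\int\frac{(q'-q)_+^2}{q}\le4\int_1^\infty\delta_{f_\tau}\le2\tau^2.$$

The same holds for $g_\tau$. Splitting off the common part of $P$ and $P'$ and using convexity gives $D_{kl}(QP\|QP')\le2\tau^2\|P-P'\|_{TV}$. By the chain rule and Pinsker's inequality, the laws of a transcript of length $j$ differ in total variation by at most $(j\tau^2\|P-P'\|_{TV})^{1/2}$.

Take an $\eta$-net $P_1,\dots,P_m$ of the task, and let $\nu=m^{-1}\sum_iP_i$. Choose a finite partition such that averaging each $dP_i/d\nu$ over its cells changes $P_i$ by at most $\eta$ in total variation. Replace the model by these $m$ averaged laws, keeping the losses $L(P_i,\cdot)$. At our sample sizes, this changes either minimax risk by $O(\sqrt\eta)$, uniformly for small $\tau$.

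The averaged laws share one conditional distribution within each cell, and averaging a channel over that distribution preserves (1). We may therefore take the cell label as the datum. The cell probabilities are linear in $P_i$, so the dimension does not increase.

It thus suffices to treat $m$ distributions on $k$ points. Write them as the rows of an $m\times k$ matrix $\Pi$, whose row differences span a space of dimension at most $D$.

*Step 2: the Bellman recursion.* For $\ell\in[0,\infty)^m$, let $\Phi_j^f(\ell)$ be the infimum of $\langle\ell,\mathbf r\rangle$ over the risk vectors $\mathbf r\in[0,1]^m$ attainable with $j$ users. This function is concave, homogeneous of degree one, 1-Lipschitz for $\|\cdot\|_1$, and nonincreasing in $j$. Public randomness makes the set of risk vectors convex. By the minimax theorem, the minimax risk is the maximum of $\Phi_j^f$ on the simplex.

Write $\odot$ for the coordinatewise product. Conditioning on the first report gives

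$$\Phi_{j+1}^f=K_f\Phi_j^f,\qquad K_f\Phi(\ell):=\inf_Q\mathbb E\,\Phi\big(\ell\odot(\mathbf 1+\tau\Pi u)\big),$$

with the infimum over $f_\tau$-FLDP channels. Nearly optimal continuations can be selected measurably from a finite net of attainable risk vectors. Define $\Phi_j^g$ and $K_g$ in the same way, and note that $\Phi_0^f=\Phi_0^g$.

*Step 3: smoothing.* Fix a new $\eta\in(0,1/2)$. Let $Y$ have a smooth density supported in $[1-\eta,1+\eta]^m$, and put

$$\Psi_j(\ell)=\mathbb E\,\Phi_j^f(\ell\odot Y).$$

Extend this to $\Psi_t$ for real $t\ge0$ by linear interpolation. We have $|\Psi_j-\Phi_j^f|\le\eta\|\ell\|_1$. An average of infima is at most the infimum of the averages, so

$$\Psi_{j+1}\le K_f\Psi_j.\tag{7}$$

Let $F(v)=\Psi_t(\ell\odot(\mathbf 1+v))$ for $v\ge-\mathbf 1$. The change of variables $y\mapsto y\odot(\mathbf 1+v)$ moves all dependence on $v$ into the smooth density. Thus, on $|v|\le1/2$, the derivatives of $F$ up to order three are bounded by $C\|\ell\|_1$. Here and below, constants do not depend on $t$, $\ell$ or $\tau$.

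Put $M=-\nabla^2F(0)$. Concavity gives $M\succeq0$, and homogeneity gives $M\mathbf 1=0$. Hence $A_t(\ell):=\Pi^\top M\Pi$ annihilates $\mathbf 1$, and its range lies in the span of the row differences of $\Pi$. So $A_t(\ell)\in\mathcal M_D$.

The second-order Taylor remainder of $F$ is at most $C\|\ell\|_1|v|^2\min(1,|v|)$. For $|v|>1/2$, this follows from the linear growth of $F$. Substituting $v=\tau\Pi u$ and applying Lemma 2 gives, uniformly in $t$ and $\ell$,

$$\begin{aligned}K_f\Psi_t&=\Psi_t-\tfrac{\tau^2}2h_\xi(A_t)+o(\tau^2)\|\ell\|_1,\\ K_g\Psi_t&=\Psi_t-\tfrac{\tau^2}2h_\zeta(A_t)+o(\tau^2)\|\ell\|_1.\end{aligned}\tag{8}$$

*Step 4: comparison.* The recursion, the Lipschitz property and Lemma 2(a) give $|\Phi^f_{j+1}-\Phi^f_j|\le C\tau\|\ell\|_1$. Applying the change of variables in Step 3 to this difference yields $\|A_j-A_t\|\le C\tau\|\ell\|_1$ whenever $|j-t|\le c+1$. Since $h_\xi$ is Lipschitz, (7) and (8) imply

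$$\Psi_{t+c}-\Psi_t=\int_t^{t+c}(\Psi_{\lfloor z\rfloor+1}-\Psi_{\lfloor z\rfloor})\,dz\le-\tfrac{c\tau^2}2h_\xi(A_t)+o(\tau^2)\|\ell\|_1.$$

Using $c\,h_\xi\ge h_\zeta$ and (8) again, we obtain

$$\Psi_{t+c}\le K_g\Psi_t+o(\tau^2)\|\ell\|_1.$$

The operator $K_g$ is monotone. Because scores are centered, it also satisfies $K_g(\Phi+a\|\cdot\|_1)=K_g\Phi+a\|\cdot\|_1$. Iterating $n$ times from $\Psi_0\le\Phi_0^g+\eta\|\ell\|_1$ gives

$$\Phi_{n'}^f\le\Psi_{cn}+\eta\|\ell\|_1\le\Phi_n^g+(2\eta+o(1))\|\ell\|_1.$$

Maximize over the simplex, let $\tau\to0$, and then let $\eta\to0$. ∎

### A.6 Proof of Theorem 3

(a) If $U$ is $\xi$-admissible, its increments have variance at most one. The centered Gaussian vector with the same covariance is then $N$-admissible, so $h_\xi\le h_N$. If $U$ is $\sigma$-admissible and independent of $\xi$, then $|\xi|U$ is $\xi$-admissible with the same covariance, so $h_\sigma\le h_\xi$. Apply Theorem 2.

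(b) Suppose first that $D<\infty$. For the matrix in (6), take $U_x=\frac12\langle\Gamma,v_x\rangle$ with $\Gamma$ standard normal in $\mathbb R^D$. This process is $N$-admissible, so

$$h_N(A)\ge\tfrac14\|J\|_F^2\ge(1-\eta^2)^2/(4D).$$

Together with (6) and Theorem 2, this proves the upper bound as $\eta\to0$.

For the lower bound, let $A\in\mathcal M_D$ be the Gram matrix of vectors $\gamma_x\in\mathbb R^D$, and let $U$ be $N$-admissible. Project each $U_x$ in $L^2$ onto the span of the $D$ coordinates of $\sum_xU_x\gamma_x$. The projection fixes this sum and does not increase distances. It therefore gives points $a_x\in\mathbb R^D$ with

$$|a_x-a_{x'}|\le1,\qquad\sum_{x,x'}A_{xx'}\langle a_x,a_{x'}\rangle=\mathbb E[U^\top AU].\tag{9}$$

Jung's theorem states that a subset of $\mathbb R^D$ with diameter at most one lies in a ball of radius $R=\sqrt{D/(2D+2)}$. As $A\mathbf 1=0$, we may translate this ball to the origin.

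Let $U'_x$ be the $\xi$-admissible process (2) at the points $a_x/R$. By (5), its projection onto the orthonormal coordinates of $V$ is $\frac r{2R}\langle a_x,V\rangle$. Hence

$$h_\xi(A)\ge\mathbb E[U'^\top AU']\ge\frac{r^2}{4R^2}\,\mathbb E[U^\top AU].$$

Take the supremum over $U$ and let $r\to\rho_D(\xi)$.

For $D=\infty$, Theorem 2 gives $\operatorname{eff}_\infty=\lim_D\operatorname{eff}_D$. Also $W_2(\sqrt D\,\Theta_1,N)\to0$, and multiplication by an independent variable of unit second moment does not increase this distance. Thus every unit-variance law in $\mathcal S_D$ is within $o(1)$ of one in $\mathcal S_\infty$. It follows that $\rho_D\to\rho_\infty$, and both bounds pass to the limit.

(c) Let $D<\infty$. If $\xi$ is a marginal of a spherically symmetric $V\in\mathbb R^D$, use $U'_x=\langle V,a_x\rangle$ with the points in (9). Its increments have the law of $|a_x-a_{x'}|\xi$, so it is $\xi$-admissible. Hence $h_\xi=h_N$ on $\mathcal M_D$.

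Conversely, efficiency one forces $W_2(\xi,\mathcal S_D)=0$ by (b). If $R_i\Theta_1\to\xi$ in $W_2$, the $R_i$ are bounded in $L^2$. A weak subsequential limit $R_*$ then satisfies $\xi\overset d=R_*\Theta_1$. The case $D=\infty$ follows by intersecting over $D$. ∎

### A.7 Proof of Corollary 1

Every $\tau$-GLDP channel is $(\tau^2/2)$-zCDP (Dong et al., 2022). Every $(\tau^2/2)$-zCDP channel is $2\tau$-GLDP (Chen et al., 2026, Theorems 6 and 7). The second inclusion gives (3) and Lemma 2(a) for the zCDP class.

The Rényi constraint of order two implies

$$\mathbb E\frac{(u_x-u_{x'})^2}{1+\tau u_{x'}}\le\frac{e^{\tau^2}-1}{\tau^2}.$$

By Fatou's lemma, every limit of scores has increments of variance at most one. Its covariance is therefore that of an $N$-admissible process. Together with the first inclusion, this gives Lemma 2(b) with limit $h_N$.

The zCDP class is also closed under averaging over inputs, and its pairwise Kullback–Leibler divergences are at most $\tau^2/2$. These are all the properties of $g$ used in the sufficiency part of A.5. Apply that argument with $f=G$, $c=1$ and $n'=n$. The reverse inequality between the risks follows from the first inclusion. ∎

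### A.8 Proof of Corollary 2

(a) For $S=R\Theta_1$ with $\mathbb ER^2=D$, the best coupling gives $\mathbb E[\sigma S]=\mathbb ER\cdot\mathbb E|\Theta_1|$. This is largest when $R=\sqrt D$.

(b) The uniform law belongs to $\mathcal S_3$, which settles $D\le3$. In general, let $S$ have quantile function $F^{-1}$, and let $S'$ be an independent copy. The monotone coupling is optimal, and it gives

$$\mathbb E[\xi S]=\sqrt3\int_0^1(2p-1)F^{-1}(p)\,dp=\tfrac{\sqrt3}2\,\mathbb E|S-S'|.$$

For $D\ge3$, the density of $\Theta_1$ is proportional to $(1-t^2)^{(D-3)/2}$ on $[-1,1]$ and is nonincreasing in $|t|$. For $b>0$, the even function $\varphi(t)=\mathbb E|t-b\Theta_1'|$ therefore has a derivative $\mathbb P(|b\Theta_1'|\le t)$ that is concave on $[0,\infty)$ and vanishes at zero. Thus $\varphi'(t)/t$ is nonincreasing, and $z\mapsto\varphi(\sqrt z)$ is concave. The last conclusion also holds for $b=0$.

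It follows that $\mathbb E|\sqrt z\,\Theta_1-\sqrt{z'}\,\Theta_1'|$ is concave in each of $z$ and $z'$. Applying Jensen's inequality successively to the independent squared radii of $S$ and $S'$ shows that $R=\sqrt D$ is optimal.

The entries for $D=4$ in the table follow from $\mathbb E|\Theta_1|=4/(3\pi)$, $\mathbb E|\Theta-\Theta'|=64/(15\pi)$ and $\mathbb E|\Theta_1-\Theta_1'|=\mathbb E|\Theta_1|\cdot\mathbb E|\Theta-\Theta'|$.

(c) We use the standard extremal example for the little Grothendieck inequality (see Alon and Naor, 2006), and also keep track of its diameter. Draw $k=D^2$ independent standard normal vectors in $\mathbb R^D$, and subtract their average to obtain $y_1,\dots,y_k$. With probability tending to one as $D\to\infty$,

$$\Delta^2:=\max_{x,x'}|y_x-y_{x'}|^2\le(2+o(1))D,\qquad\frac1k\sum_x|y_x|^2=(1+o(1))D,$$

$$\sup_{|a|=1}\frac1k\sum_x|\langle a,y_x\rangle|\le\sqrt{2/\pi}+o(1).$$

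The first two statements follow from chi-square concentration and a union bound. For the third, symmetrization and contraction bound the expected uniform deviation before centering by $4\sqrt{D/k}$. Centering contributes $O_{\mathbb P}(\sqrt{D/k})$.

Fix such vectors, and let $A$ be the Gram matrix of $\gamma_x=y_x/k$. With $\Gamma$ standard normal, the $N$-admissible process $\langle\Gamma,y_x\rangle/\Delta$ gives

$$h_N(A)\ge\Delta^{-2}\Big\|\frac1k\sum_xy_xy_x^\top\Big\|_F^2\ge\tfrac12-o(1).$$

A $\sigma$-admissible process has range at most one almost surely. Subtracting its midrange shows that $|\sum_xU_x\gamma_x|\le\frac12\sqrt{2/\pi}+o(1)$. Hence $h_\sigma(A)/h_N(A)\le1/\pi+o(1)$. By Theorem 2, the efficiency of pure LDP over all tasks is at most $1/\pi$, which equals the lower bound $\frac12\rho_\infty(\sigma)^2$ of Theorem 3(b). ∎
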